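# An n ln ln n Threshold for Estimating the Gaussian Summarizer Rate-Distortion Function in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arda and Yener approximate a lower bound on the rate of text summarizers by applying reverse water-filling to the sample covariance of text embeddings. We determine how much of this curve any method can recover from $n$ texts, assuming that the embeddings are exactly Gaussian with an arbitrary unknown covariance. Let the dimension be at least $\gamma n$ for a fixed $\gamma>1$. We prove that the distortion at $r$ nats per text can be estimated with vanishing relative error, uniformly over covariances, if and only if $r/n-\ln\ln n-\frac12\ln\ln\ln n\to-\infty$. The sample covariance already fails when $r$ is proportional to $n$. In dimension $\lfloor\gamma n\rfloor$ with $0<\gamma<1$ there is no threshold, and the minimax relative error has order $1/\ln^2n$ at every $r\ge n$.

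## I. Introduction

A rate-distortion bound can serve as a benchmark for summarizers only if it can be evaluated from a corpus. Reference [1] proposes to embed the texts in $\mathbb R^m$, model the embeddings as Gaussian, and apply reverse water-filling to the sample covariance. It closes by asking how reliably the covariance can be estimated. When there are fewer texts than dimensions, the covariance is out of reach, but the curve need not be.

Estimation of rate-distortion functions has mostly been studied for general sources. Reference [2] gives conditions for consistency of the plug-in estimator on a fixed source. References [3] and [4] give neural estimators, and the latter needs a number of samples exponential in the rate. Reference [5] shows that distribution-free lower confidence bounds on mutual information are limited to $O(\ln n)$. These works do not say how far a Gaussian assumption extends the accessible rates.

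For Gaussian data, reference [6] finds the limit law of the sample log-determinant when $m\le n$. References [7] and [8] estimate the spectrum. When the eigenvalues are bounded, [8] achieves $\ell_1$ error $o(m)$, even for some $n=o(m)$. Sharp additive bounds for the spectrum and entropy of quantum states appeared recently [9], [10]. Additive guarantees do not settle our problem, because the distortion can be a vanishing fraction of the trace. To our knowledge, the largest estimable rate was not known even in order of magnitude.

In this work, we show that for $m\ge\gamma n$ with $\gamma>1$ fixed, this rate is
$$r^*=n\left(\ln\ln n+\tfrac12\ln\ln\ln n\right)$$
nats, with a transition window of order $n$. First, we construct covariances in which slightly more than $n$ large eigenvalues hide the spectrum near the water level from every estimator. Next, we give a confidence band that reaches this limit with no assumption on the spectrum. Finally, we extend the threshold to a fixed number of equiprobable length intervals, as used in [1].

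We borrow moment matching and polynomial approximation from [11], [12], and the spiked-covariance second moment calculation from [13]. The unbiased statistics behind the band are classical; see [14] for a modern treatment.

## II. Problem Setup

We first consider one length interval. The data are the rows of $X\in\mathbb R^{n\times m}$, drawn i.i.d. from $\mathcal N(0,\Sigma)$, where $\Sigma\ne0$ has eigenvalues $\lambda_i\ge0$. An unknown mean can be removed at the cost of one sample. With alphabet $\mathcal A$ and mean text length $\bar L$, the summarizer rate $R$ of [1] corresponds to $r=\bar LR\ln|\mathcal A|$ nats per text. We write
$$\eta=\frac1{\ln\ln n},\qquad x=\frac{r-r^*}{n},\qquad\text{so that}\quad e^{2r/n}=\frac{e^{2x}\ln^2n}{\eta}.\tag{1}$$
The constant $C$ may change between lines. It and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute unless marked with $\gamma$. Throughout, $n$ exceeds a constant that depends only on $\gamma$.

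**Definition 1.** For a water level $c>0$, let
$$\rho(c)=\tfrac12\sum_i\ln^+(\lambda_i/c),\qquad k(c)=\sum_i\min(\lambda_i/c,1).$$
The distortion-rate function $D$ is given by $D(\rho(c))=c\,k(c)$. This is the curve of [1, Theorem 2], read as a function of the rate.

**Definition 2.** The minimax error $\mathcal E(n,m,r)$ is the infimum of all $\xi$ for which some estimator $\hat D$ satisfies
$$\Pr\big(|\ln(\hat D/D(r))|\le\xi\big)\ge2/3\quad\text{for every }\Sigma\ne0.$$

Let $f(y)=y$ for $y\le1$ and $f(y)=1+\ln y$ for $y\ge1$. Put $F(c)=\sum_if(\lambda_i/c)=k(c)+2\rho(c)$.

**Lemma 1.**

(a) $D(r)=\max_{c>0}c\,(F(c)-2r)$. In particular, $D(r)$ is non-decreasing in each eigenvalue.

(b) $F(ce^{-h})\ge F(c)+h\,k(c)$ for $h\ge0$.

(c) If $\rho(c)\le r\le r'$, then $e^{-2(r'-r)/k(c)}\le D(r')/D(r)\le e^{-2(r'-r)/\operatorname{rank}\Sigma}$.

*Proof.* The derivative of $c(F(c)-2r)$ is $2(\rho(c)-r)$, which gives (a). Part (b) holds because $-dF/d\ln c=k(c)$ is non-increasing in $c$. By (a), $d\ln D/dr=-2/k$, with $k$ evaluated at the current water level. At rates above $\rho(c)$ this value lies between $k(c)$ and the rank, which gives (c). ∎

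**Example 1.** Let $\Sigma=I_m$, so $D(r)=me^{-2r/m}$. The method of [1] returns the curve $\hat D$ of the sample covariance $\hat\Sigma$. This matrix has rank at most $n$ and trace $(1+o(1))m$ in probability. By Lemma 1(c),
$$\hat D(r)/D(r)\le(1+o(1))\,e^{-2r(1/n-1/m)}.$$
Hence, for $m\ge\gamma n$ with $\gamma>1$, the method is inconsistent unless $r=o(n)$.

## III. Fundamental Limits of Estimators

In this section, we construct pairs of eigenvalue distributions, show that the data cannot distinguish them, and deduce the lower bound. Let $K=\lceil2\ln n\rceil$. We call two probability laws *matched* if their moments of orders up to $K$ agree.

**Lemma 2.**

(a) There is a constant $C_0$ such that, for $2\le b\le K^2/C_0$, there are matched laws $\nu_0,\nu_1$ on $[0,b]$ with mean $O(1)$ and $\int f\,d(\nu_1-\nu_0)\gtrsim b/K^2$.

(b) For $0<\tau\le1$, there are matched laws $\nu_0,\nu_1$ on $[0,4K^2]$ with $\int_{\lambda>0}(1+\lambda)\,d\nu_0\lesssim\tau^2$ and $\nu_1([\tau^2/2,\infty))\gtrsim1$.

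*Proof.* (a) Let $\phi\ne0$ have a smooth, even, non-negative Fourier transform supported on frequencies of modulus in $(1,2)$. Then $\phi(0)>0$. The Schwartz function $\psi=\phi'''$ has integral zero and satisfies $\int_0^\infty z^2\psi\,dz=-2\phi(0)$. Scale $\phi$ so that the positive and negative parts $\psi_+,\psi_-$ are probability densities. Let $\nu_1,\nu_0$ be their respective images under
$$\lambda(z)=\tfrac b2\big(1-\cos(\theta+z/K)\big),$$
where $\theta\in(0,\pi)$ is chosen so that $\lambda(0)=1$. A polynomial of degree at most $K$ in $\lambda(z)$ has frequencies in $[-1,1]$, so it is orthogonal to $\psi$. Thus the laws are matched.

With $s=\sqrt{b-1}/K$, we have $\lambda(z)=1+sz+O(s^2z^2)$, which bounds the mean. Since $f(y)-y=-\frac12(y-1)_+^2+O((y-1)_+^3)$,
$$f(\lambda(z))-\lambda(z)=-\tfrac12s^2z_+^2+O\big(s^3(1+z^6)\big).$$
Integrating against $\psi$ gives $\int f\,d(\nu_1-\nu_0)=s^2\phi(0)+O(s^3)$. This proves (a) for large $C_0$.

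(b) Now let $\lambda(z)=2K^2(1-\cos(z/K))$, so that $\lambda(z)\le z^2$ and $\lambda(\tau)\ge\tau^2/2$. Let $\chi$ be a real even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$, and put
$$w(z)=\tfrac12\chi(z-\tau)+\tfrac12\chi(z+\tau)-\chi(z).$$
Taylor's formula gives $\int(1+z^2)|w|\,dz\lesssim\tau^2$. If $\deg P\le K$, convolution with $\chi$ reproduces the even function $P(\lambda(z))$. Therefore
$$\int P(\lambda(z))\,w(z)\,dz=P(\lambda(\tau))-P(0).$$
To form $\nu_1$, add a unit atom at $\lambda(\tau)$ to the image of $w_-$. To form $\nu_0$, add a unit atom at $0$ to the image of $w_+$. Divide both by their common mass, which lies in $[1,C]$. ∎

**Lemma 3.** Let $\nu_0,\nu_1$ be matched laws on $[0,b]$ with mean $\mu$, where $1\le b\le\eta B/11$. Under prior $i\in\{0,1\}$, let $\Sigma$ have Haar-distributed eigenvectors, $p=\lceil(1+2\eta)n\rceil$ eigenvalues equal to $B$, and $M$ eigenvalues drawn i.i.d. from $\nu_i$. Let all other eigenvalues be zero. Then the two marginal laws of $X$ are within total variation distance $4M\mu/(\eta n^2)$.

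*Proof.* By rotation invariance, the law of $X$ given $XX^\top$ is the same under both priors. Moreover, $XX^\top=\sum_i\lambda_ig_ig_i^\top$ with independent $g_i\sim\mathcal N(0,I_n)$. We replace the $M$ random eigenvalues one at a time. Adding an independent matrix cannot increase total variation, so it suffices to treat $M=1$ and $m=p+1$.

After scaling, the covariance is $I-(1-y)vv^\top$, where $y=\lambda/B$ and $v$ is uniform on the sphere. We may assume that $y$ is bounded away from zero. Indeed, a common shift keeps the laws matched, and total variation is lower semicontinuous as the shift tends to zero.

Let $L_y$ be the likelihood ratio against $\mathcal N(0,I)^{\otimes n}$, averaged over $v$. A Gaussian integral and the binomial series give
$$\mathbb E[L_yL_{y'}]=\mathbb E\big(1-(1-y)(1-y')\langle v,v'\rangle^2\big)^{-n/2}=\sum_{j\ge0}a_j(1-y)^j(1-y')^j.$$
Here $v'$ is an independent copy of $v$ and, in terms of rising factorials,
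$$a_j=\frac{(n/2)_j\,(1/2)_j}{j!\,((p+1)/2)_j}\le\frac{(n/2)_j}{((p+1)/2)_j}.$$
By Cauchy–Schwarz,
$$4\,\mathrm{TV}^2\le\sum_ja_j\delta_j^2,\qquad\delta_j=\int(1-y)^j\,d(\nu_1-\nu_0).\tag{2}$$
Expanding $(1-y)^j$ to order $K-1$ at $y=0$ shows that $|\delta_j|\le2\binom jK\mu b^{K-1}B^{-K}$. Also $a_j\le\mathbb EV^j$ for $V\sim\mathrm{Beta}(\frac n2,\frac{p+1-n}2)$. We have
$$\sum_j\binom jK^2V^j\le\Big(\sum_j\binom jKV^{j/2}\Big)^2\le(1-\sqrt V)^{-2K-2}\le\Big(\frac2{1-V}\Big)^{2K+2},$$
$$\mathbb E(1-V)^{-2K-2}=\prod_{i=1}^{2K+2}\frac{p+1-2i}{p+1-n-2i}\le\Big(\frac2\eta\Big)^{2K+2}.$$
Hence
$$\mathrm{TV}\le\frac{4\mu}{\eta b}\Big(\frac{4b}{\eta B}\Big)^K\le\frac{4\mu}{\eta}e^{-K}\le\frac{4\mu}{\eta n^2}.\qquad∎$$

These two lemmas lead to the main lower bound.

**Theorem 1.**

(a) Fix $\gamma>1$. If $m\ge\gamma n$ and $r\ge\frac23r^*$, then $\mathcal E(n,m,r)\gtrsim_\gamma\min(e^{2x},1)$.

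(b) If $x\ge1$ and $m\ge2r$, then $\mathcal E(n,m,r)\ge(1-C\eta)x-\frac12\ln x-C$.

(c) Fix $0<\gamma<1$. If $m=\lfloor\gamma n\rfloor$ and $r\ge n$, then $\mathcal E(n,m,r)\gtrsim_\gamma1/\ln^2n$.

*Proof Sketch.* Put the water level at $1$. The $p$ large eigenvalues consume $\frac p2\ln B$ nats and hide the difference between any matched laws on $[0,\eta B/11]$. Such laws can change the distortion by a constant factor once $\eta B\asymp K^2$. The rate needed for this is $\frac p2\ln(K^2/\eta)+O(n)=r^*+O(n)$. Appendix A gives the full proof.

## IV. Attaining the Limit From a Dataset

In this section, we give an estimator that reaches the threshold. Let $\sigma_j$ denote the $j$th elementary symmetric polynomial of a spectrum. The data determine $\sigma_1,\dots,\sigma_n$ accurately on a logarithmic scale, however ill-conditioned $\Sigma$ is. Algorithm 1 keeps every spectrum that agrees with these estimates.

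**Algorithm 1: Confidence Band for $D(r)$**

1. Set $\epsilon=n^{-1/4}$ and $\hat\sigma_j=\frac{(n-j)!}{n!}\,\sigma_j(XX^\top)$ for $j=1,\dots,n$.
2. Let $\mathcal C$ be the set of $\lambda\in[0,\infty)^m$ with $e^{-\epsilon j/2}\hat\sigma_j\le\sigma_j(\lambda)\le e^{\epsilon j/2}\hat\sigma_j$ for all $j\le n$.
3. Let $\underline D(r)$ and $\overline D(r)$ be the minimum and maximum of $D(r)$ over $\mathcal C$. Set both to $1$ if $\mathcal C$ is empty.
4. Return this band and the estimate $(\underline D(r)\overline D(r))^{1/2}$.

**Lemma 4.** For every $m$ and $\Sigma\ne0$, the true spectrum lies in $\mathcal C$ with probability $1-O(n^{-1/2}\ln n)$.

*Proof.* Expanding in principal minors gives
$$\sigma_j(XX^\top)=\sum_{|I|=j}\det(Z_I^\top Z_I)\prod_{i\in I}\lambda_i,$$
where $Z_I$ consists of the columns indexed by $I$ of a standard Gaussian $n\times m$ matrix. If $\sigma_j(\lambda)=0$, then $\hat\sigma_j=0$. Otherwise $Y_j=\hat\sigma_j/\sigma_j(\lambda)$ is a convex combination of variables, each distributed as a product of independent factors $\chi_t^2/t$ over $n-j<t\le n$.

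Now $\mathbb E(\chi^2_t/t)^{-1/4}=(t/2)^{1/4}\,\Gamma(\frac t2-\frac14)/\Gamma(\frac t2)\le e^{C/t}$ for $t\ge1$. By convexity,
$$\mathbb EY_j=1,\qquad\mathbb EY_j^{-1/4}\le\exp\Big(C\sum_{t=n-j+1}^n\frac1t\Big).$$
For $j\le\sqrt n$, the inequality $\ln^2y\le8(y+4y^{-1/4}-5)$ gives $\mathbb E\ln^2Y_j\lesssim j/n$. Thus $\Pr(|\ln Y_j|>\epsilon j/2)\lesssim1/(j\sqrt n)$. For $j>\sqrt n$, Markov's inequality bounds this probability by $n^Ce^{-\epsilon j/8}$. Summing over $j$ finishes the proof. ∎

On this event, the band contains the whole curve. The logarithmic error of the estimate is then at most $W(r)=\frac12\ln(\overline D(r)/\underline D(r))$.

**Theorem 2.** For every $m$ and $\Sigma\ne0$, almost surely,
$$W(r)\le\begin{cases}C(\ln n)^{-2/3},&0\le r\le\frac23r^*,\\ Ce^{2x},&\frac23r^*\le r\le r^*,\\(1+C\eta)x+C,&r\ge r^*.\end{cases}$$
If $m\le\gamma n$ for a fixed $\gamma<1$, then $W(r)\le C/\ln^2n$ for all $r$. The same bounds hold for $\mathcal E(n,m,r)$.

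*Proof.* See Appendix B.

In particular, Theorems 1 and 2 give
$$\mathcal E(n,m,r)\asymp\ln\Big(1+\frac{e^{2r/n}}{\ln^2n\,\ln\ln n}\Big)\qquad\text{for }r\ge\tfrac23r^*\text{ and }m\ge2r.$$
In this range, $\mathcal E/x\to1$ whenever $n\to\infty$ and $x\to\infty$.

**Corollary 1.** Fix $\gamma>1$ and an integer $J\ge1$, and let $m\ge\gamma n$. Suppose there are $J$ equiprobable length intervals, each with $n$ sampled texts and centered Gaussian embeddings. The $J$ covariances are arbitrary but not all zero. As $n\to\infty$, the water-filling distortion at summarizer rate $R$ can be estimated with relative error tending to zero in probability, uniformly over the covariances, if and only if
$$\frac{J\bar LR\ln|\mathcal A|}{n}-\ln\ln n-\tfrac12\ln\ln\ln n\to-\infty.$$

*Proof.* Put $r=J\bar LR\ln|\mathcal A|$, and let $D_l$ be the curve of interval $l$. Water-filling with a common level minimizes $\frac1J\sum_lD_l(r_l)$ over $r_l\ge0$ with $\sum_lr_l=r$. A zero covariance is recognized almost surely. If $x\to-\infty$, Lemma 4 and Theorem 2 estimate every other $D_l$ with vanishing relative error on all of $[0,r]$. The same then holds for the minimum.

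Otherwise, $x$ is bounded below along a subsequence. Set all covariances but one to zero and apply Theorem 1(a). ∎

**Example 1 (continued).** The experiment in [1] has $m=1024$ and about $2800$ texts per interval, so it belongs to the regime with no threshold. The sample covariance is inconsistent there too. Let $\Sigma=I_m$ and $m/n\to\gamma\in(0,1)$. At rates where all sample eigenvalues exceed the water level, [6] gives
$$\hat D(r)/D(r)=(\det\hat\Sigma)^{1/m}\to e^{-1}(1-\gamma)^{-(1-\gamma)/\gamma}.$$
This is about $0.81$ for $\gamma=1024/2800$. Algorithm 1 has error $O(1/\ln^2n)$, which is the minimax order for $r\ge n$.

## V. Conclusion

For Gaussian embeddings of dimension at least $\gamma n$ with $\gamma>1$, the water-filling curve can be recovered beyond the range of the sample covariance, but in the worst case only up to $r^*$. Our results are asymptotic, and we do not claim that Algorithm 1 runs in polynomial time. In these dimensions, the exact order of the error remains open for $r<\frac23r^*$, and for $x\to\infty$ with $m<2r$. Neither case affects the threshold.

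## Appendix A: Proof of Theorem 1

Suppose two priors give data laws at total variation distance $o(1)$. Suppose also that $\ln D(r)\le y$ under the first and $\ln D(r)\ge y+2\xi$ under the second, each with probability at least $0.9$. Then $\mathcal E\ge\xi$. Indeed, an estimator with smaller error would give a test with both error probabilities at most $\frac13+\frac1{10}$, forcing a distance of at least $\frac2{15}$.

**Part (a).** Let $M=\lfloor\min(\gamma-1,1)\,n/2\rfloor$, so $p+M\le m$. Let $b=a\min(e^{2x},1)\ln^2n$ for a small constant $a$. Since $r\ge\frac23r^*$,
$$e^{2x}\ge(\eta/\ln^2n)^{1/3}.\tag{3}$$
Thus $2\le b\le K^2/C_0$. Lemma 2(a) gives matched laws with $\Delta=\int f\,d(\nu_1-\nu_0)\gtrsim a\min(e^{2x},1)$. Define $B$ by
$$p\ln B+M\int\ln^+\lambda\,d\nu_0=2r,$$
so that $\rho(1)$ has mean $r$ under prior 0. Since $n/p\ge1-3\eta$ and $\eta r^*\le2n$, we have $\ln B\ge2\min(r,r^*)/n-C$, with $C$ independent of $a$. By (1), a small enough $a$ ensures $b\le\eta B/11$. Lemma 3 then bounds the distance by $o(1)$.

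Let $D_0\asymp_\gamma n$ be the mean of $k(1)$ under prior 0. Because $f(y)^2\le2y$, each of $k(1)$, $\rho(1)$ and $F(1)$ has variance $O(n)$ under both priors. Under prior 1, Lemma 1(a) and Chebyshev's inequality give, with probability at least $0.9$,
$$D(r)\ge F(1)-2r\ge D_0+M\Delta-C\sqrt n.\tag{4}$$

Under prior 0, with the same probability, $k(1)\le D_0+C\sqrt n$ and $\rho(1)\le r+C\sqrt n$. There are $\gtrsim_\gamma n$ eigenvalues equal to $B\ge2$. Hence $k(2)\gtrsim_\gamma n$ and $\rho(1)-\rho(2)\gtrsim_\gamma n$, so $\rho(2)<r$. Lemma 1(c) and monotonicity of $D$ give
$$D(r)\le k(1)\,e^{2(\rho(1)-r)_+/k(2)}\le D_0+O_\gamma(\sqrt n).\tag{5}$$
By (3), $M\Delta$ dominates $\sqrt n$. The logarithms of the bounds (4) and (5) therefore differ by $\gtrsim_\gamma\min(e^{2x},1)$.

**Part (b).** We may assume that $x$ exceeds a large constant, since the claim is otherwise trivial. Use Lemma 2(b) with
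$$h=\max(1/x,\eta),\quad M=\lceil r\rceil,\quad\tau^2=hn/M,\quad b=4K^2,\quad B=11b/\eta.$$
Then $p+M\le2r\le m$ and $M\mu\lesssim n$. Lemma 3 again gives distance $o(1)$.

Under prior 1, with probability at least $0.9$, some $M'\gtrsim M$ eigenvalues are at least $\tau^2/2$. By Lemma 1(a),
$$D(r)\ge\tfrac12M'\tau^2e^{-2r/M'}\gtrsim hn.$$

Under prior 0, Markov's inequality shows that, with probability at least $0.9$, the nonzero random eigenvalues have number and sum at most $Chn$. Then $\operatorname{rank}\Sigma\le(1+Ch)n$. Since $\ln B=2r^*/n+O(1)$, we also have $\rho(1)\le r^*+Cn\le r$. Starting from $D(\rho(1))=k(1)\le\operatorname{rank}\Sigma$, Lemma 1(c) gives
$$D(r)\le Cn\exp\Big(-\frac{2(x-C)}{1+Ch}\Big).$$
As $hx\le1+\eta x$ and $h\ge1/x$, the logarithms of the two bounds differ by at least $2(1-C\eta)x-\ln x-C$.

**Part (c).** Redefine $p=M=\lfloor m/3\rfloor$, and let $\beta=\frac13\sqrt{p/n}$. Repeat the proof of Lemma 2(a) with $\lambda(z)=1+\beta\sin(z/K)$. This gives matched laws on $[1-\beta,1+\beta]$ with
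$$\Delta=\beta^2\phi(0)/K^2+O(K^{-3})\gtrsim_\gamma1/\ln^2n.$$
Take Haar-distributed eigenvectors, $p$ eigenvalues equal to $1$, and $M$ eigenvalues drawn from $\nu_i$. Set the other $m-2p$ equal to the value $B$ for which $\rho(1)$ has mean $r$ under prior 0. Since $r\ge n$, we have $B\ge2$.

Apply the replacement argument of Lemma 3 with the $p$ unit eigenvalues as the common block, so that $y=\lambda$. In (2), we have $a_j\le(n/p)^j$ and $|\delta_j|\le2\beta^j$, and $\delta_j=0$ for $j\le K$. The total distance is therefore at most $M3^{-K}=o(1)$. The derivations of (4) and (5) apply unchanged and finish the proof. ∎

## Appendix B: Proof of Theorem 2

Fix two spectra $\lambda,\tilde\lambda\in\mathcal C$, and mark the quantities of the second with a tilde. Then
$$e^{-\epsilon j}\sigma_j\le\tilde\sigma_j\le e^{\epsilon j}\sigma_j\qquad(0\le j\le n).\tag{6}$$
Define $n_1=(1-\eta/3)n$ and
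$$\Psi(\kappa)=\sum_i\ln(1+\lambda_i/\kappa),\qquad N(\kappa)=-\frac{d\Psi}{d\ln\kappa}=\sum_i\frac{\lambda_i}{\lambda_i+\kappa}.$$
Note that $k(\kappa)/2\le N(\kappa)\le k(\kappa)$. We first compare $\Psi$ and $\tilde\Psi$ where $N\le n_1$, and then extrapolate to lower water levels.

**Lemma 5.** If $N(\kappa)\le n_1$, then $|\tilde\Psi(\kappa)-\Psi(\kappa)|\le2\epsilon(N(\kappa)+1)$.

*Proof.* We omit the argument $\kappa$. The numbers $\pi_j=\sigma_j\kappa^{-j}e^{-\Psi}$ form the law of a sum $U$ of independent Bernoulli variables, with $\mathbb EU=N$. The Chernoff bound gives $\Pr(U\ge n)\le e^{-\eta^2n/18}$.

The numbers $\tilde\pi_j=\tilde\sigma_j\kappa^{-j}e^{-\Psi}$ sum to $e^{\tilde\Psi-\Psi}$. By (6) and Jensen's inequality conditioned on $U\le n$,
$$\Pr(U\le n)\,e^{-\epsilon N}\le\sum_{j\le n}\tilde\pi_j\le\mathbb Ee^{\epsilon U}\le e^{2\epsilon N}.$$

It remains to show that $\sum_{j>n}\tilde\pi_j\le\epsilon$. This sum is zero if $\tilde\pi_n=0$. Otherwise, pick $j_0<n$ with $\pi_{j_0}\ge1/(2n)$. Then
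$$\tilde\pi_n/\tilde\pi_{j_0}\le2n\,e^{2\epsilon n-\eta^2n/18}\le e^{-\eta^2n/20}.$$
By Newton's inequalities, $(\tilde\pi_j)$ is log-concave. Thus $\tilde\pi_{j+1}\le e^{-\eta^2/20}\tilde\pi_j$ for $j\ge n$, and the tail is at most $20\eta^{-2}e^{\epsilon n-\eta^2n/18}\le\epsilon$. ∎

**Lemma 6.** For $\kappa\ge1$ and an integer $d\ge1$, there is a polynomial $P$ of degree at most $d$, with $P(0)=0$ and coefficients $O(\kappa6^d)$, such that for all $y\ge0$,
$$\Big|f(y)-\ln\Big(1+\frac y\kappa\Big)-P\Big(\frac y{y+\kappa}\Big)\Big|\lesssim\frac\kappa{d^2}\min(y,1).$$

*Proof.* Put $y=\kappa\tan^2\theta$, so $y/(y+\kappa)=\sin^2\theta$. Let $g(\theta)=f(y)-\ln(1+y/\kappa)$ and $\theta_0=\arctan\kappa^{-1/2}\asymp\kappa^{-1/2}$.

For $|\theta|\le\theta_0$, we have $g=\kappa\tan^2\theta+\ln\cos^2\theta$, whose first four derivatives are $O(\kappa)$. On $[\theta_0,\pi-\theta_0]$, we have $g=1+\ln(\kappa\sin^2\theta)$. So $g$ is an even, $\pi$-periodic $C^1$ function with $g(0)=0$ and $|g''|\lesssim\kappa$ almost everywhere. In particular, $|g|\lesssim\kappa$.

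Let $\omega$ be the probability density proportional to $(\sin(z/2)/z)^4$, which is Jackson's kernel. It has finite variance and Fourier support in $[-2,2]$. Hence
$$g_d(\theta)=\int g(\theta+z/d)\,\omega(z)\,dz$$
is a polynomial of degree at most $d$ in $\sin^2\theta$. By symmetry of $\omega$, the error $q=g_d-g$ satisfies $|q|\lesssim\kappa/d^2$.

For $|\theta|\le\theta_0/2$ and almost every $t$,
$$|g''(\theta+t)+g''(\theta-t)-2g''(\theta)|\lesssim\kappa^2t^2.$$
This follows from the fourth derivative bound if $|t|<\theta_0/2$, and from $|g''|\lesssim\kappa$ otherwise. Thus $|q''(\theta)|\lesssim\kappa^2/d^2$ for $|\theta|\le\theta_0/2$. Since $q'(0)=0$, we obtain on $[0,\pi/2)$
$$|q(\theta)-q(0)|\lesssim\frac\kappa{d^2}\min(\kappa\theta^2,1)\le\frac\kappa{d^2}\min(y,1).$$

Take $P(\sin^2\theta)=g_d(\theta)-g_d(0)$. Then $|P|\lesssim\kappa$ on $[0,1]$. Bernstein's ellipse inequality gives $|P|\lesssim\kappa(3+\sqrt8)^d$ on the unit disc, which bounds the coefficients. ∎

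**Lemma 7.** There is a constant $C_1$ with the following property. Suppose $\kappa\ge c$, $N(\kappa)\le n_1$ and $k(c)\ge1$, and let $\alpha=C_1\kappa/(c\ln^2n)$. Then for every $r$,
$$\tilde D(r)\ge e^{-\alpha}c\,\big[(1-\alpha)k(c)-2(r-\rho(c))\big].$$

*Proof.* Rescale so that $c=1$, and put $Q=k(1)+\tilde k(1)$. Let $u_i=\lambda_i/(\lambda_i+\kappa)\le\min(\lambda_i,1)$ and $\delta_j=\sum_i(u_i^j-\tilde u_i^j)$. Consider
$$H(z)=\sum_i\big[\ln(1-zu_i)-\ln(1-z\tilde u_i)\big]=-\sum_{j\ge1}\frac{\delta_j}jz^j.$$
We have $|H|\le Q$ on $|z|\le\frac12$. For $z\in[0,\frac12]$,
$$H(z)=(\Psi-\tilde\Psi)\big(\kappa/(1-z)\big)-(\Psi-\tilde\Psi)(\kappa),$$
so Lemma 5 gives $|H(z)|\le8\epsilon Q$.

The two-constants theorem [15] states that a holomorphic function bounded by $Q$ on a domain, and by $tQ\le Q$ on part of its boundary, is bounded by $t^{\omega(z)}Q$ at $z$. Here $\omega(z)$ is the harmonic measure of that part. Apply it to the disc $|z|<\frac12$ slit along $[0,\frac12)$. On $|z|\le\frac14$, the harmonic measure of the slit is at least an absolute constant $a>0$. Cauchy's estimate then gives $|\delta_j|\le j4^j(8\epsilon)^aQ$.

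Take $P$ from Lemma 6 with $d=\lfloor\frac a{20}\ln n\rfloor$. Then
$$\Big|\sum_i\big(P(u_i)-P(\tilde u_i)\big)\Big|\lesssim\kappa d^2\,24^d\,n^{-a/4}Q\lesssim\frac{\kappa Q}{\ln^2n}.$$
Together with Lemmas 5 and 6, this yields $|F(1)-\tilde F(1)|\le\alpha Q$ for large $C_1$. By Lemma 1(b),
$$\tilde F(e^{-\alpha})\ge\tilde F(1)+\alpha\tilde k(1)\ge F(1)-\alpha k(1).$$
Lemma 1(a) at level $e^{-\alpha}$ finishes the proof. ∎

To prove Theorem 2, it suffices to bound $D(r)/\tilde D(r)$ from above, since the two spectra are arbitrary members of $\mathcal C$. By continuity, we may take $r>0$.

**Step 1: small effective dimension.** Suppose the water level $c$ of $\lambda$ at rate $r$ satisfies $N(c)\le n_1$. Lemma 7 with $\kappa=c$ gives
$$\tilde D(r)\ge(1-C/\ln^2n)\,D(r).$$
This always applies if $m\le\gamma n$ with $\gamma<1$, because $N\le m$.

**Step 2: rates below the threshold.** Let $\frac23r^*\le\bar r\le r^*$, let $\bar x=(\bar r-r^*)/n$, and let $r\le\bar r$. Let $c$ be the water level at rate $r$ if $k\le n\ln n$ there. Otherwise, let $c$ be the higher level at which $k(c)=n\ln n$. In both cases, $1\le k(c)\le n\ln n$, $\rho(c)\le r$ and $c\,k(c)\ge D(r)$. By (3) applied to $\bar r$,
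$$\frac{2(r-\rho(c))}{k(c)}\le\frac{2r^*}{n\ln n}\le e^{2\bar x}.$$

Put $\Lambda=2\bar r/n+1$ and $\beta=e^\Lambda/\Lambda$. By (1), $\beta\asymp e^{2\bar x}\ln^2n$. We claim that for $y\ge0$,
$$\frac y{y+\beta}\le\frac{\ln^+y}\Lambda+\frac e\beta\min(y,1).\tag{7}$$
This is immediate if $y\le e$ or $y\ge e^\Lambda$. Otherwise, write $y=e^{\Lambda-s}$ with $0\le s\le\Lambda-1$. Then $s\Lambda/(\Lambda-s)\le s(1+s)\le e^s$. Hence
$$1+\frac\beta y=1+\frac{e^s}\Lambda\ge\frac\Lambda{\Lambda-s}=\frac\Lambda{\ln y},$$
which proves (7).

Summing (7) over $y=\lambda_i/c$ gives
$$N(\beta c)\le n\Big(1-\frac1\Lambda+\frac{e\ln n}\beta\Big)\le n_1.$$
The last step uses $1/\Lambda\ge(\frac12-o(1))\eta$ and, by (3), $(\ln n)/\beta=o(\eta)$. Lemma 7 with $\kappa=\beta c$ now gives a constant $C_2\ge1$ such that
$$\tilde D(r)\ge(1-C_2e^{2\bar x})\,D(r)\qquad(r\le\bar r).$$

Let $r_0=r^*-C_3n$, where $C_2e^{-2C_3}=\frac12$. Taking $\bar r=\max(r,\frac23r^*)$ proves the theorem for $r\le r_0$. It also shows that $\tilde D\ge D/2$ on this range.

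**Step 3: the remaining rates.** If $N\le n_1$ everywhere, Step 1 applies. Otherwise, choose $\kappa$ with $N(\kappa)=n_1$, and put $r_1=\max(r_0,\rho(\kappa))$. Steps 1 and 2 give $\tilde D\ge D/2$ up to rate $r_1$.

Let $h=\eta/3$. Monotonicity of $\tilde N$, Lemma 5, and the bound $N(e^h\kappa)\ge e^{-h}N(\kappa)$ give
$$h\tilde N(\kappa)\ge\tilde\Psi(\kappa)-\tilde\Psi(e^h\kappa)\ge he^{-h}n_1-4\epsilon n.$$
Thus $\tilde k(\kappa)\ge\tilde N(\kappa)\ge(1-\eta)n$. It follows that
$$\tilde D(\tilde\rho(\kappa))=\kappa\tilde k(\kappa)\ge\kappa n/2,\qquad D(r_1)\le\kappa k(\kappa)\le2\kappa n.$$
So $r_2=\max(r_1,\tilde\rho(\kappa))$ satisfies $\tilde D(r_2)\ge D(r_1)/4$. For $r\ge r_1$, Lemma 1(c) gives
$$\tilde D(r)\ge\tilde D(r_2)\exp\Big(-\frac{2(r-r_2)_+}{(1-\eta)n}\Big)\ge\frac{D(r)}4\exp\Big(-\frac{2(x+C_3)}{1-\eta}\Big).$$

Hence $W(r)\le(x+C_3)/(1-\eta)+\ln2$ for all $r\ge r_0$. This is $O(e^{2x})$ for $r_0\le r\le r^*$, and at most $(1+C\eta)x+C$ for $r\ge r^*$. The bounds on $\mathcal E$ follow from Lemma 4. ∎
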